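# Compressibility Analysis of Ergodic Processes in Orthonormal Bases: A Sharp $n\log n$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ergodic process with finite, nonzero power is never $\ell_2$-compressible in the canonical basis. This work determines how small the vector quantizers of such a process must be to guarantee compressibility in some other orthonormal basis. The basis may depend on the process distribution, but not on the realization.

The first theorem covers every asymptotically mean stationary (AMS) ergodic process with finite, nonzero power. Suppose that, along some sequence of block lengths $n$, codebooks with $o(n\log n)$ words reach normalized distortion $D$ under the stationary mean. Then there are orthonormal bases in which the squared relative best $k$-term error is asymptotically at most $D$, almost surely and at every positive rate $k/n$. In particular, every ergodic finite-alphabet source with linear word complexity, including Rudin–Shapiro white noise, is compressible in some basis.

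The second theorem shows that $n\log n$ cannot be replaced by any $\phi(n)$ with $\phi(n)/(n\log n)$ unbounded. For each such $\phi$ we construct a stationary ergodic process that has vanishing distortion with $o(\phi(n))$ codewords along a subsequence, yet is nearly as incompressible as white Gaussian noise in every orthonormal basis.

## 1. Introduction

Amini, Unser and Marvasti [1] and Gribonval, Cevher and Davies [2] measure the compressibility of a random sequence by the relative error of its best $k$-term approximation, with $k$ proportional to the block length. Their analysis of i.i.d. sequences was extended to stationary ergodic processes by Silva and Derpich [3], and to AMS processes by Silva [4]. In the ergodic case the outcome is a dichotomy: a nonzero process is $\ell_2$-compressible exactly when its power is infinite.

This dichotomy concerns the canonical basis, where the memory of the process plays no role. In compressed sensing and transform coding, however, signals have finite power and are assumed to become sparse after a suitable change of basis. Transform-domain results exist for particular models, such as piecewise smooth random functions [5], Lévy processes [6] and the spike process [7]. They do not say when a general ergodic process has a sparsifying basis.

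A natural guess is that a source which can be described with few bits should be sparse in some basis. For classes with an unconditional basis, bit-level compression and sparsity are indeed closely tied [8]. On the other hand, linear transform codes can miss very simple structure [9]. Here we ask how short the description of an ergodic process must be to force sparsity. Zero entropy turns out to be far from sufficient: the critical codebook size at block length $n$ is of order $n\log n$.

### 1.1. Contributions of this Work

Theorem 1 shows that, for AMS ergodic processes with finite, nonzero power, sparse approximation in a suitable orthonormal basis matches the distortion of quantizers with $o(n\log n)$ codewords, at any positive rate. Theorem 2 shows that no larger order works. Its examples also resist dictionaries of bounded redundancy, provided the coefficient norms are bounded. Corollary 1 states the resulting threshold. The growth of codebook size used here is a mean-square version of the slow entropy of Katok and Thouvenot [10] and of Ferenczi's measure-theoretic complexity [11].

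For Theorem 1, we partition almost all frequencies into affine cubes, using Szemerédi's cube lemma [12], and rotate the Fourier coefficients within each cube. The closest earlier use of this mechanism that we know is the proof that a dense set of Walsh functions spans a function with small $L_1/L_2$ ratio. It appears in the appendix of [13], where it is credited to Bourgain and Rodríguez-Piazza. We need a complete basis that works for many signals and all their translates.

For Theorem 2, we pass white noise through infinitely many filter banks. Each bank is a circulant relative of Kashin's embedding [14]; see [15] for random circulant matrices and [16] for iterated embeddings. Its analysis uses Talagrand's transportation inequality [17] and the idea of bounding a supremum by the information its maximizer carries [18, 19].

### 1.2. Organization of the Paper

Section 2 gives the definitions. Sections 3 and 4 state and interpret the two theorems, Section 5 discusses their scope, and Section 6 gives examples. The theorems are proved in Sections 7 and 8. Supporting results are proved in the appendices.

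## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the natural logarithm, and $e(z)=e^{2\pi iz}$. For $y\in\mathbb R^n$, let $\sigma(k,y)$ be the distance from $y$ to the vectors with at most $k$ nonzero entries. The relative error is $\tilde\sigma(k,y)=\sigma(k,y)/\|y\|$, with $0/0=0$.

### 2.1. AMS Processes

Let $\mathbf X=(X_i)_{i\ge1}$ be a real process with distribution $\mu$, let $X^n=(X_1,\dots,X_n)$, and let $T$ be the shift. The process is AMS [20] if $\frac1n\sum_{i<n}\mu(T^{-i}F)$ converges for every event $F$. The limit $\bar\mu$ is a stationary probability, called the stationary mean. It agrees with $\mu$ on $T$-invariant events. The process is ergodic if these events have probability $0$ or $1$.

The *power* of $\mathbf X$ is $P=\mathbb E_{\bar\mu}X_1^2$. From now on, *finite power* means $0<P<\infty$. For an AMS ergodic process, $\|X^n\|^2/n\to P$ almost surely under $\mu$.

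By [4, Th. 1], if $\mathbf X$ is AMS and ergodic with $P>0$, and $k_n/n\to r\in(0,1]$, then $\tilde\sigma(k_n,X^n)$ has a constant almost sure limit. The limit vanishes for all $r$ if and only if $P=\infty$. For white Gaussian noise it equals $f_G(r)$, where
$$f_G(r)^2=\mathbb E\big[G^2\mathbf 1_{\{|G|\le\tau\}}\big],\qquad \mathbb P(|G|>\tau)=r,\qquad G\sim\mathcal N(0,1).\tag{1}$$

### 2.2. Transform Compressibility and Codebook Size

**Definition 1.** A process is *transform compressible* if there are deterministic orthogonal $n\times n$ matrices $U_n$ such that $\tilde\sigma(k_n,U_nX^n)\to0$ almost surely whenever $k_n/n\to r\in(0,1]$.

**Definition 2.** For an AMS process with finite power and a real $M>0$, let
$$D_n(M)=\frac1{nP}\ \inf_{\mathcal C\subset\mathbb R^n,\ |\mathcal C|\le\lceil M\rceil}\ \mathbb E_{\bar\mu}\min_{c\in\mathcal C}\|X^n-c\|^2\in[0,1].$$
For a positive function $\phi$, let
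$$\Delta_\phi(\mathbf X)=\sup_{\kappa>0}\ \liminf_{n\to\infty}D_n(\kappa\phi(n)).\tag{2}$$
When $\phi(n)=n\log n$, we write $\Delta(\mathbf X)$.

Thus $\Delta_\phi$ is the least distortion reached with $o(\phi(n))$ codewords along some sequence of block lengths.

## 3. Compressibility Below the $n\log n$ Threshold

### 3.1. Main Result

**Theorem 1.** *Let $\mathbf X$ be an AMS ergodic process with finite power. There are deterministic orthogonal matrices $(U_n)$ such that, $\mu$-almost surely,*
$$\limsup_{n\to\infty}\tilde\sigma(k_n,U_nX^n)^2\le\Delta(\mathbf X)\tag{3}$$
*for every $r\in(0,1]$ and every sequence with $k_n/n\to r$. In particular, $\mathbf X$ is transform compressible if $\Delta(\mathbf X)=0$.*

The proof is given in Section 7.

### 3.2. Analysis and Interpretations of Theorem 1

1. The codebooks in (2) are arbitrary. Replacing them by a basis costs nothing in distortion, and one sequence of bases serves all rates.

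2. A codebook with $o(n)$ words spans a subspace of dimension $o(n)$, so this range is elementary. For general random vectors nothing more holds. By Kashin's theorem [14], there is a random vector $Z$ with $2n$ values, each of norm $\sqrt n$, such that $\mathbb E|\langle u,Z\rangle|\ge c$ for all unit $u$, with $c>0$ absolute. Then $\mathbb E\|UZ\|_1\ge cn$ for every orthogonal $U$, which excludes compressibility. The factor $\log n$ is therefore due to shift invariance.

3. The matrices $U_n$ are block diagonal. Each nontrivial block consists of a discrete Fourier transform, a permutation, and tensor products of $2\times2$ unitary matrices. The block lengths required by the proof are very large, so the result is an asymptotic one.

## 4. Incompressibility Above the Threshold

To include redundant dictionaries, let $\Phi$ be a matrix with $n$ rows, let $B\ge1$, and define
$$\tilde\sigma_{\Phi,B}(k,x)=\inf\Big\{\frac{\|x-\Phi z\|}{\|x\|}:\ |\operatorname{supp}z|\le k,\ \|z\|\le B\|x\|\Big\}.$$
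We write $W_2$ for the quadratic Wasserstein distance between the laws of two random variables.

### 4.1. Main Result

**Theorem 2.** *Let $\eta\in(0,1]$, and let $\phi>0$ satisfy $\limsup_n\phi(n)/(n\log n)=\infty$. There is a stationary ergodic process $\mathbf X$ with finite power and the following properties.*

*i) $\Delta_\phi(\mathbf X)=0$.*

*ii) For every $n$ and every unit $u\in\mathbb R^n$, $W_2(\langle u,X^n\rangle,G)\le\eta$. Moreover,*
$$\omega(\lambda):=\sup_{n,\ \|u\|=1}\mathbb E\big(\langle u,X^n\rangle^2-\lambda\big)_+\longrightarrow0\quad\text{as }\lambda\to\infty.$$

*iii) For all deterministic orthogonal $(U_n)$ and all $k_n/n\to r\in(0,1]$,*
$$\liminf_{n\to\infty}\mathbb E\,\tilde\sigma(k_n,U_nX^n)^2\ge f_G(r)^2-4\eta.$$

*iv) Fix $B\ge1$. For all deterministic matrices $\Phi_n$ with $n$ rows and at most $Bn$ columns of unit norm,*
$$\lim_{r\downarrow0}\ \liminf_{n\to\infty}\mathbb E\,\tilde\sigma_{\Phi_n,B}(\lfloor rn\rfloor,X^n)^2=1.$$

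*There is also a stationary ergodic process with finite power that satisfies ii)–iv) and, in place of i),*

*i′) $D_n\big(n\,e^{C(\log n)^{5/6}}\big)\to0$ along all integers $n$, for some $C=C(\eta)$.*

The proof is given in Section 8.

### 4.2. Analysis and Interpretations of Theorem 2

1. At suitable lengths, a block is accurately described by $\log n+\log\log n+\gamma_n$ nats, where $\gamma_n\to\infty$ as slowly as desired. Yet the output of every finite filter of unit norm has a nearly standard Gaussian law.

2. Part iv) says that a vanishing fraction of the coefficients captures a vanishing fraction of the energy. Taking $\Phi_n=U_n^{\mathsf T}$ shows that $\mathbf X$ is not transform compressible.

3. Version i′) shows that codebooks of size $n^{1+o(1)}$ do not force compressibility even when they exist at every block length.

We record a consequence of ii). Given unit vectors $u_1,\dots,u_m$, let $t_k^2$ be the sum of the $k$ largest numbers $\langle u_i,X^n\rangle^2$. Since $x\le\lambda+(x-\lambda)_+$,
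$$\mathbb E\,t_k^2\le\lambda k+m\,\omega(\lambda).\tag{4}$$

### 4.3. The Threshold

**Corollary 1.** *For a positive function $\phi$, the following are equivalent.*

*a) Every AMS ergodic process with finite power and $\Delta_\phi=0$ is transform compressible.*

*b) Every stationary ergodic $\{-1,1\}$-valued process with $\Delta_\phi=0$ is transform compressible.*

*c) $\phi(n)=O(n\log n)$.*

*Proof.* Under c) we have $\Delta\le\Delta_\phi$, so Theorem 1 gives a). Clearly a) implies b).

Suppose that c) fails. Take $\mathbf X$ from Theorem 2 and put $Z_i=\operatorname{sgn}X_i$, with $\operatorname{sgn}0=1$. This process is stationary and ergodic, and $\Delta_\phi(\mathbf Z)=0$ by Proposition 1 below. For an orthogonal $U_n$, with $t_k$ defined by its rows,
$$\|X^n\|_1=\langle U_nZ^n,U_nX^n\rangle\le\sqrt n\,t_k+\sigma(k,U_nZ^n)\,\|X^n\|.$$
If $\mathbf Z$ were transform compressible, taking $k=\lfloor rn\rfloor$ and using (4) would give $\mathbb E|X_1|\le(\lambda r+\omega(\lambda))^{1/2}$. Letting $r\to0$ and then $\lambda\to\infty$ contradicts $P>0$. ∎

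## 5. Summary and Discussion of the Results

In the canonical basis, $\ell_2$-compressibility of an AMS ergodic process is a question about its tails [4]. Once the basis is free, a short description also produces compressibility, and Corollary 1 identifies the exact order of codebook size that guarantees it.

The result has four limitations.

- Corollary 1 gives the optimal condition on codebook size. We do not claim that $\Delta=0$ is necessary for an individual process to be transform compressible.
- Definition 2 uses $o(\phi(n))$ codewords. We do not decide whether vanishing distortion with $Cn\log n$ codewords forces compressibility.
- If small codebooks are required at every block length, we only place the threshold between $n\log n$ and $n\,e^{C(\log n)^{5/6}}$.
- Theorem 2 iv) does not cover dictionary approximations with unbounded coefficient norms.

## 6. On Stationary Codes and Examples

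The hypothesis $\Delta=0$ is preserved by any stationary processing whose output has finite power.

**Proposition 1.** *Let $\mathbf X$ be AMS and ergodic with finite power and $\Delta_\phi(\mathbf X)=0$. Let $Y_i=\psi(T^{i-1}\mathbf X)$, where $\psi$ is measurable and $0<\int\psi^2d\bar\mu<\infty$. Then $\mathbf Y$ is AMS and ergodic, and $\Delta_\phi(\mathbf Y)=0$.*

The proof is in Appendix D.

**Example 1 (low word complexity).** Let $\mathbf X$ be AMS and ergodic, with finite power and a finite alphabet. Let $p(n)$ count the words of length $n$ with positive $\bar\mu$-probability. If $\liminf p(n)/(n\log n)=0$, these words form a codebook and $\Delta(\mathbf X)=0$. This covers Sturmian sources, interval codings of ergodic interval exchanges, and primitive substitution sources, for which $p(n)=O(n)$ [21]. By Proposition 1, all their stationary codings with finite power are transform compressible.

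**Example 2 (a compressible white noise).** The stationary Rudin–Shapiro process is $\{-1,1\}$-valued, has linear word complexity, and is uncorrelated [21]. In the canonical basis its squared error at rate $r$ is $1-r$. Any fixed subspace of dimension $rn$ likewise captures only the fraction $r$ of its expected energy. Nevertheless, it is transform compressible.

**Example 3 (noisy observations).** Let $(\mathbf Z,\mathbf W)$ be jointly stationary and ergodic. Suppose that $\mathbf Z$ and $\mathbf X=\mathbf Z+\mathbf W$ have finite power and that $\Delta(\mathbf Z)=0$. The codebooks of $\mathbf Z$ give $\Delta(\mathbf X)\le\mathbb EW_1^2/\mathbb EX_1^2$. So in suitable bases the squared error at every positive rate is at most the relative noise power. Here $\mathbf X$ may have positive entropy.

## 7. Proof of Theorem 1

### 7.1. Preliminaries

Let $S$ be the cyclic shift on $\mathbb R^n$, given by $(Sx)_j=x_{j+1}$. Let $\hat x(\xi)=n^{-1/2}\sum_jx_je(-j\xi/n)$, so that $\widehat{S^tx}(\xi)=e(t\xi/n)\hat x(\xi)$.

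An *$s$-cube* is a set of integers $\{\xi_0+\sum_{i\le s}\epsilon_ih_i:\epsilon\in\{0,1\}^s\}$ with $2^s$ distinct elements.

**Lemma 1** (Szemerédi's cube lemma [12]). *Every $A\subset\{1,\dots,n\}$ with $|A|\ge8n^{1-2^{-s}}$ contains an $s$-cube.*

The next lemma is the source of the factor $\log n$. Put $\theta=2\sqrt2/\pi\in(2^{-1/2},1)$.

**Lemma 2.** *Let $s,K\ge1$ be integers with $12sK2^s\le\log n$, and let $w_1,\dots,w_K\in\mathbb R^n$. There is an orthogonal matrix $V$ such that*
$$\|VS^tw_k\|_1\le11\,\theta^s\sqrt n\,\|w_k\|\quad\text{for all }k\text{ and }t,\tag{5}$$
$$\|Vx\|_1\le2^{s/2}\|\hat x\|_1\quad\text{for all }x\in\mathbb R^n.\tag{6}$$

Both lemmas are proved in Appendix A.

For $\lambda>0$, let $J_\lambda(y)=\sum_i\min(y_i^2,\lambda)$. The function $\min(x^2,\lambda)$ is $2\sqrt\lambda$-Lipschitz, so
$$J_\lambda(y)\le\|y-v\|^2+2\sqrt\lambda\,\|v\|_1\quad\text{for all }v.\tag{7}$$
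At most $J_\lambda(y)/\lambda$ entries satisfy $y_i^2>\lambda$. Hence
$$\sigma(k,y)^2\le J_\lambda(y)\quad\text{whenever }k\ge J_\lambda(y)/\lambda.\tag{8}$$

We now turn a codebook into a basis.

**Lemma 3.** *For all $\lambda,\epsilon>0$ there are $\kappa>0$ and $n_0$ with the following property. For every stationary process with $\mathbb EX_1^2=1$ and every $n\ge n_0$, some orthogonal $V$ satisfies*
$$\tfrac1n\mathbb EJ_\lambda(VX^n)\le D_n(\kappa n\log n)+\epsilon.$$

*Proof.* Fix $\delta\in(0,1)$. Choose $s$ with $11\theta^s\le\delta$, and put $R=\lceil2^s/\delta^2\rceil$. Take a codebook $\mathcal C$ of size $M\le\lceil\kappa n\log n\rceil$ with distortion $D\le D_n(\kappa n\log n)+\delta\le2$. Put $K=\lceil2RM/(\delta^3n)\rceil$. For $\kappa$ small and $n$ large, depending only on $\delta$, we have $12sK2^s\le\log n$.

Draw $w_1,\dots,w_K$ uniformly from $\mathcal C$, independently of each other and of the process. Let $V$ be the matrix that Lemma 2 assigns to this sample.

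*Shifted codewords.* For $0\le t\le\delta n$, let $c_t$ be the codeword nearest to $(X_{t+1},\dots,X_{t+n})$. Put $\rho_t=\|X^n-S^{-t}c_t\|^2$, and let $\bar\rho$ be the average of the $\rho_t$. The vectors $S^tX^n$ and $(X_{t+1},\dots,X_{t+n})$ differ only in their last $t$ entries, so their mean squared distance is at most $4\delta n$. By stationarity and Minkowski's inequality,
$$\mathbb E\bar\rho\le n(\sqrt D+2\sqrt\delta)^2\le n(D+10\sqrt\delta)\le12n.\tag{9}$$

Call $t$ *good* if $\rho_t\le(1+\delta)\bar\rho$. By Markov's inequality, at least $\delta^2n/2$ values of $t$ are good. For these values, $\|c_t\|\le\beta:=\|X^n\|+\sqrt{2\bar\rho}$. By (9), $\mathbb E\beta\le6\sqrt n$.

Fix the realization of the process. We claim that, with probability at least $1-\delta$ over the sample, some vector $v$ satisfies
$$\|X^n-v\|^2\le(1+\delta)\bar\rho,\qquad\|Vv\|_1\le\delta\sqrt n\,\beta.\tag{10}$$

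*Case 1: one codeword $c$ equals $c_t$ for all $t$ in a set $E$ of $R$ good values.* Take $v=\frac1R\sum_{t\in E}S^{-t}c$. The first bound in (10) follows by convexity. We have $\hat v=m\hat c$, where $m(\xi)=\frac1R\sum_{t\in E}e(-t\xi/n)$ and $\sum_\xi|m(\xi)|^2=n/R$. By (6) and the Cauchy–Schwarz inequality,
$$\|Vv\|_1\le2^{s/2}\sqrt{n/R}\,\|c\|\le\delta\sqrt n\,\beta.$$

*Case 2: there is no such codeword.* Then the good values of $t$ use at least $\delta^2n/(2R)$ distinct codewords. The sample misses all of them with probability at most
$$\exp\big(-K\delta^2n/(2RM)\big)\le e^{-1/\delta}\le\delta.$$
Otherwise $c_t=w_k$ for some good $t$ and some $k$, and $v=S^{-t}w_k$ satisfies (10) by (5).

When (10) holds, apply (7) to $VX^n$ and $Vv$. When it fails, use $J_\lambda(VX^n)\le\|X^n\|^2$. Averaging over the process and the sample gives
$$\tfrac1n\mathbb EJ_\lambda(VX^n)\le(1+\delta)(D+10\sqrt\delta)+12\sqrt\lambda\,\delta+\delta.$$
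Some fixed sample does at least as well. Taking $\delta$ small completes the proof. ∎

### 7.2. Main Argument

Normalize $P=1$ and write $\Delta=\Delta(\mathbf X)$. For each $j\ge1$, apply Lemma 3 to $\bar\mu$ with $\lambda=j$ and $\epsilon=1/j$. By (2), there are a length $m$ and an orthogonal $m\times m$ matrix $V$ such that the bounded function $F(\mathbf x)=J_j(Vx^m)$ satisfies
$$\frac1m\int F\,d\bar\mu\le\Delta+\frac2j.$$

The map $T^m$ need not be ergodic. We handle this by cycling through all block phases, as in [22, Sec. 9.8]. By the ergodic theorems for $T^m$ and $T$, for $\bar\mu$-almost every $\mathbf x$ the limits
$$A_a(\mathbf x)=\lim_{q\to\infty}\frac1q\sum_{b<q}F(T^{bm+a}\mathbf x),\qquad0\le a<m,$$
exist and have average $\int F\,d\bar\mu$. The shift permutes these limits cyclically. The event just described is therefore $T$-invariant, and it has $\mu$-probability one.

For large $n$, put $q=\lfloor n/m^2\rfloor-1$. Let $U_n^{(j)}$ act by $V$ on each of the disjoint intervals
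$$\{bm+a+1,\dots,bm+a+m\},\qquad0\le a<m,\quad aq\le b<(a+1)q,$$
and by the identity on the remaining coordinates, which number at most $2m^2$. The average of $F(T^{bm+a}\mathbf x)$ over $aq\le b<(a+1)q$ also tends to $A_a(\mathbf x)$. Hence, $\mu$-almost surely,
$$\lim_{n\to\infty}\tfrac1nJ_j(U_n^{(j)}X^n)=\frac1m\int F\,d\bar\mu\le\Delta+\frac2j.$$

Choose $n_1<n_2<\cdots$ so that
$$\mu\Big(\sup_{n\ge n_j}\tfrac1nJ_j(U_n^{(j)}X^n)>\Delta+\tfrac3j\Big)\le2^{-j}.$$
For $n_j\le n<n_{j+1}$, set $j(n)=j$ and $U_n=U_n^{(j)}$. The Borel–Cantelli lemma gives $\limsup_n\frac1nJ_{j(n)}(U_nX^n)\le\Delta$ almost surely.

On this event, $J_{j(n)}(U_nX^n)/j(n)=o(n)$. So (8) applies for all large $n$ whenever $k_n/n\to r>0$, and (3) follows. ∎

## 8. Proof of Theorem 2

In this section processes are indexed by $\mathbb Z$, and $Y^n=(Y_0,\dots,Y_{n-1})$. All processes will be stationary, so this convention is harmless.

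### 8.1. Preliminaries

**Lemma 4.** *Let $d\ge2$, $N\ge d^2$ and $K\ge\log N$ be integers. There are vectors $w_k(t)\in\mathbb R^d$, indexed by $(k,t)\in\mathbb Z_K\times\mathbb Z_N$, such that every $u:\mathbb Z_N\to\mathbb R$ satisfies*
$$\frac1{KN}\sum_{k,t}\Big(\Big\|\sum_su(s)w_k(s+t)\Big\|-\|u\|\Big)^2\le\frac{81}d\|u\|^2.\tag{11}$$

The proof is in Appendix B. If $d\ge81$, applying (11) to a unit impulse gives
$$\frac1{KN}\sum_{k,t}\|w_k(t)\|^2\le4.\tag{12}$$

A *stage* consists of a power of two $d\ge81$, distinct odd primes $K,\ell,N$ with
$$d^2\le\ell<N\le2\ell,\qquad K\ge\log N,$$
and vectors $w_k(t)$ as in Lemma 4. A *phase* is a triple $(a,k,t)\in\{0,\dots,\ell-1\}\times\mathbb Z_K\times\mathbb Z_N$. It defines a linear map on $\mathbb R^{\mathbb Z}$ by
$$(\Lambda_{a,k,t}\,y)_s=\big\langle w_{b+k}(s+t),\,y^{[b]}\big\rangle,\qquad b=\Big\lfloor\frac{s+a}\ell\Big\rfloor,\qquad y^{[b]}=(y_{bd},\dots,y_{bd+d-1}).\tag{13}$$
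Thus $d$ input symbols produce $\ell$ output symbols. We write $\Lambda$ for this map with a uniform random phase, independent of the input.

Let $u$ be finitely supported and fix $a$. Let $u_b$ be the restriction of $u$ to the $b$th interval in (13). The $b$th block of the adjoint $\Lambda^*u$ is $z_b=\sum_su_b(s)w_{b+k}(s+t)$. The triangle inequality gives
$$(\|\Lambda^*u\|-\|u\|)^2\le\sum_b(\|z_b\|-\|u_b\|)^2.$$
Since $\ell<N$, each interval embeds in $\mathbb Z_N$, and (11) applies to each $u_b$. Therefore
$$\mathbb E\big(\|\Lambda^*u\|-\|u\|\big)^2\le\frac{81}d\|u\|^2.\tag{14}$$

**Lemma 5.** *If $\mathbf Y$ is stationary, so is $\Lambda\mathbf Y$. If in addition $m$ is coprime to $\ell KN$ and $\mathbf Y$ is ergodic for $T^{mdKN}$, then $\Lambda\mathbf Y$ is ergodic for $T^m$.*

Say that $\mathbf Y$ is *$(n,M,h,\epsilon)$-covered* if some union $\mathcal U$ of at most $M$ subspaces of $\mathbb R^n$, each of dimension at most $h$, satisfies $\mathbb E\operatorname{dist}(Y^n,\mathcal U)^2\le\epsilon^2n$.

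**Lemma 6.** *Let $\mathbf Y$ be stationary with $\mathbb EY_0^2\le4$. Let $n,q\ge1$ be integers, and put $n'=d(\lceil n/\ell\rceil+1)$. If $\mathbf Y$ is $(n',M,h,\epsilon)$-covered, then $\Lambda\mathbf Y$ is $\big(n,\ qKNM,\ h,\ 8\sqrt d(\epsilon+q^{-1/2})\big)$-covered.*

Both lemmas are proved in Appendix C.

### 8.2. Main Argument: Construction of the Process

Let $d_j$ be the least power of two that is at least $(60j^2/\eta)^2$. The numbers $\eta_j=9/\sqrt{d_j}$ then have sum at most $\eta/4$. Take stages $(d_j,K_j,\ell_j,N_j)$ whose primes are all distinct. The primes will be chosen in Section 8.4.

Let $\Lambda_1,\Lambda_2,\dots$ be the corresponding independent random maps, and let $\mathbf G$ be an independent standard white Gaussian noise. Define
$$\mathbf Y_{i,J}=\Lambda_i\cdots\Lambda_J\mathbf G,\qquad R_{i,J}(u)=\|\Lambda_J^*\cdots\Lambda_i^*u\|,\qquad R_{i,i-1}(u)=\|u\|.$$
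Then $\langle u,\mathbf Y_{i,J}\rangle$ has the law of $R_{i,J}(u)G$, with $G$ independent of the phases.

By (14), $\|R_{i,J}-R_{i,J-1}\|_{L^2}\le\eta_J\|R_{i,J-1}\|_{L^2}$. Hence $\|R_{i,J}(u)\|_{L^2}\le2\|u\|$, and $R_{i,J}(u)$ has an $L^2$ limit $R_i(u)$ with
$$\|R_i(u)-R_{i,J}(u)\|_{L^2}\le\tau_J\|u\|,\qquad\tau_J=2\sum_{j>J}\eta_j\le\frac\eta2.\tag{15}$$

The characteristic functions therefore converge, and the second moments are bounded. So $\mathbf Y_{i,J}$ converges in finite-dimensional distributions to a stationary process $\mathbf Y_i$, and $\langle u,\mathbf Y_i\rangle$ has the law of $R_i(u)G$. This process has power at most $4$. Since $\Lambda_i$ takes finitely many values, $\mathbf Y_i$ has the law of $\Lambda_i\mathbf Y_{i+1}$.

We take $\mathbf X=\mathbf Y_1$. By (15) with $J=0$, its power satisfies $|\sqrt P-1|\le\eta/2$.

*Ergodicity.* The noise $\mathbf G$ is ergodic for every power of $T$. By Lemma 5 and downward induction on $i$, the process $\mathbf Y_{i,J}$ is ergodic for $T^m$ with $m=\prod_{j<i}d_jK_jN_j$. In particular, $\mathbf Y_{1,J}$ is ergodic.

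Let $\chi(u)=\mathbb Ee^{i\langle u,\mathbf X\rangle}=\mathbb Ee^{-R_1(u)^2/2}$, and define $\chi_J$ in the same way from $\mathbf Y_{1,J}$. The exponentials $e^{i\langle u,\mathbf X\rangle}$ span a dense subspace of $L^2$. By the mean ergodic theorem, $\mathbf X$ is thus ergodic if and only if
$$\frac1{n^2}\sum_{0\le s,s'<n}\chi(T^su-T^{s'}u)\longrightarrow|\chi(u)|^2$$
for every finitely supported $u$. Each $\chi_J$ has this property. By (15), $|\chi(v)-\chi_J(v)|\le\tau_J\|v\|$, and $\|T^su-T^{s'}u\|\le2\|u\|$. Letting $J\to\infty$ shows that $\chi$ has the property too.

### 8.3. Main Argument: Parts ii)–iv)

*Part ii).* For a unit $u$, (15) gives $W_2(\langle u,\mathbf X\rangle,G)\le\|R_1(u)-1\|_{L^2}\le\eta$.

Each $\Lambda_j^*$ is block diagonal with finitely many possible blocks, so $R_{1,J}(u)\le C_J$ for a constant $C_J$ independent of $u$. Thus $R_1(u)G$ lies within $L^2$ distance $\tau_J$ of a variable dominated by $C_J|G|$. It follows that
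$$\omega(\lambda)\le2\tau_J^2+\mathbb E(2C_J^2G^2-\lambda)_+.$$
Let $\lambda\to\infty$ and then $J\to\infty$.

*Part iii).* The case $r=1$ is trivial. Otherwise take $\lambda=\tau^2$, with $\tau$ as in (1). The function $\min(|x|,\tau)$ is $1$-Lipschitz, so ii) gives
$$\mathbb E\min(\langle u,X^n\rangle^2,\lambda)\ge\mathbb E\min(G^2,\lambda)-2\eta=f_G(r)^2+\lambda r-2\eta.$$
Apply this to the rows of $U_n$ and use $\sigma(k,y)^2\ge J_\lambda(y)-\lambda k$. We obtain
$$\liminf_n\tfrac1n\mathbb E\sigma(k_n,U_nX^n)^2\ge f_G(r)^2-2\eta.$$
Since $\|X^n\|^2/n\to P\le1+2\eta$ in $L^1$ and $\tilde\sigma\le1$, part iii) follows.

*Part iv).* Let $k=\lfloor rn\rfloor$, and define $t_k$ by the columns of $\Phi_n$. Every admissible $z$ satisfies
$$\|X^n-\Phi_nz\|^2\ge\|X^n\|^2-2\langle\Phi_n^{\mathsf T}X^n,z\rangle\ge\|X^n\|^2-2B\,t_k\|X^n\|.$$
The event $\|X^n\|\ge\sqrt n/4$ has probability tending to one. By (4), the lower limit in iv) is at least $1-8B(\lambda r+B\omega(\lambda))^{1/2}$. Let $r\to0$ and then $\lambda\to\infty$.

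### 8.4. Main Argument: Parts i) and i′)

Put $m_0=1$ and $m_j=\prod_{i\le j}\ell_i/d_i$. Fix $j$ and $n\le m_j$. Define $n_0=n$ and $n_i=d_i(\lceil n_{i-1}/\ell_i\rceil+1)$. Since $d_i/\ell_i\le1/2$ and $(d_i)$ is nondecreasing, induction gives $n_i\le n/m_i+4d_i$. So $n_j\le5d_j$, and $\mathbf Y_{j+1}$ is trivially $(n_j,1,5d_j,0)$-covered.

Apply Lemma 6 to the stages $j,j-1,\dots,1$, each time with $q=j^4(64d_j)^j$. The accumulated error is at most $j(8\sqrt{d_j})^jq^{-1/2}=1/j$. Since $N_i\le2\ell_i$, the process $\mathbf X$ is covered at length $n$ by at most
$$(2qd_j)^j\,m_j\,K_1\cdots K_j$$
subspaces of dimension at most $5d_j$.

In each subspace, take a $(\sqrt n/j)$-net of the ball of radius $j\sqrt n$ that contains $0$ and has at most $(3j^2)^{5d_j}$ points. The union of these nets has mean squared error per symbol at most
$$2/j^2+\mathbb E\big[Q_n\mathbf 1_{\{Q_n>j^2\}}\big],\qquad Q_n=\|X^n\|^2/n.$$
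The variables $Q_n$ are uniformly integrable, being averages of identically distributed integrable variables. Consequently, for any choice of the primes,
$$\max_{n\le m_j}D_n\big(B_j\,m_j\,K_1\cdots K_j\big)\longrightarrow0,\qquad B_j=(2qd_j)^j(3j^2)^{5d_j}.\tag{16}$$
Here $B_j$ depends only on $j$ and $\eta$, and $\log B_j=O(j^5)$.

*Choice of primes for i).* Suppose that the first $j-1$ stages are fixed. By the hypothesis on $\phi$, there are arbitrarily large integers $n$ with
$$8B_jK_1\cdots K_{j-1}\,n\log n\le\phi(n)/j.$$
Put $x=nd_j/m_{j-1}$. By Bertrand's postulate, choose primes
$$\ell_j\in(x,2x],\qquad N_j\in(\ell_j,2\ell_j],\qquad K_j\in(\log N_j,2\log N_j].\tag{17}$$
For $n$ large, they form a stage and exceed all earlier primes. They also satisfy $n<m_j\le2n$ and $K_j\le4\log n$. So the codebook in (16) has at most $\phi(n)/j$ words at this length $n$. Doing this for every $j$ gives $\Delta_\phi(\mathbf X)=0$.

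*Choice of primes for i′).* Use (17) with $x=Ae^{j^5}$, where $A=A(\eta)$ is large. Then $\ell_j\ge d_j^2$, and all the $\ell_j$ and $N_j$ are distinct. By the prime number theorem, the interval for $K_j$ contains more than $3j$ primes. It lies below $\ell_j$, so $K_j$ can be chosen different from all the other primes.

For $j\ge2$ we have $\log m_{j-1}\ge\frac12\sum_{i<j}i^5\ge cj^6$, with $c>0$ absolute. If $m_{j-1}<n\le m_j$, the codebook size in (16) is therefore at most
$$n\,\ell_jB_jK_1\cdots K_j=n\,e^{O(j^5)}\le n\,e^{C(\log n)^{5/6}}.$$
This proves i′) and completes the proof of Theorem 2. ∎

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use induction on $s$. The case $s=0$ is trivial. Let $s\ge1$. Some difference $h\ge1$ occurs in at least $\binom{|A|}2/n\ge|A|^2/(4n)$ pairs $\{a,a+h\}\subset A$. Keep those $a$ for which $\lfloor a/h\rfloor$ has the more frequent parity, and call this set $A'$.

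Then $A'$ and $A'+h$ are disjoint subsets of $A$, and $|A'|\ge|A|^2/(8n)\ge8n^{1-2^{-(s-1)}}$. By induction, $A'$ contains an $(s-1)$-cube $Q$. The set $Q\cup(Q+h)$ is an $s$-cube in $A$. ∎

*Proof of Lemma 2.* We may assume that $\|w_k\|^2=n$ for every $k$. Let $I=\{\xi:1\le\xi<n/2\}$.

*Partition of the frequencies.* On $I$, write $\hat w_k=p_k+q_k+\varepsilon_k$ as follows. The vector $p_k$ keeps the entries of modulus greater than $2^s$. The vector $q_k$ is obtained from the other entries by rounding real and imaginary parts toward zero to multiples of $2^{-s}$. Thus
$$|q_k|\le\min(|\hat w_k|,2^s),\qquad|\varepsilon_k|\le\sqrt2\,2^{-s},\qquad|\operatorname{supp}p_k|\le4^{-s}n.$$

Color each $\xi\in I$ by $(q_1(\xi),\dots,q_K(\xi))$. There are at most $(2\cdot4^s+1)^{2K}\le2^{8sK}$ colors. Remove disjoint monochromatic $s$-cubes from $I$ for as long as possible. By Lemma 1 and the bound $n^{2^{-s}}\ge2^{12sK}$, the remaining set $I_0$ satisfies
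$$|I_0|\le2^{8sK+3}n^{1-2^{-s}}\le2^{-s}n.$$

*The basis.* Identify the coordinates of each removed cube $Q=\{\xi_0+\sum\epsilon_ih_i\}$ with $(\mathbb C^2)^{\otimes s}$. Let the unitary map $W$ on $\mathbb C^I$ be the identity on $I_0$, and let it act on $Q$ by
$$\bigotimes_{i=1}^s\frac1{\sqrt2}\begin{pmatrix}1&\zeta_{Q,i}\\1&-\zeta_{Q,i}\end{pmatrix}.$$
Here the $\zeta_{Q,i}$ are independent and uniform on the unit circle.

Let $Vx$ list the real and imaginary parts of $\sqrt2\,W(\hat x|_I)$, followed by $\hat x(0)$ and, for even $n$, by $\hat x(n/2)$. By Parseval's identity, $V$ is orthogonal. Omitting the last term when $n$ is odd, we have
$$\|Vx\|_1\le2\|W(\hat x|_I)\|_1+|\hat x(0)|+|\hat x(n/2)|.\tag{18}$$
Each column of $W$ has $\ell_1$ norm at most $2^{s/2}$, which proves (6).

*The translates.* Let $E_t$ be multiplication by $e(t\xi/n)$. On a cube $Q$, the vector $q_k$ is a constant $q_{k,Q}$. So $E_tq_k$ restricted to $Q$ is the product vector
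$$q_{k,Q}\,e(t\xi_0/n)\bigotimes_{i=1}^s\big(1,e(th_i/n)\big).$$
Its image under $W$ has $\ell_1$ norm
$$Z_Q=|q_{k,Q}|\prod_{i=1}^s\frac{|1+\zeta_{Q,i}e(th_i/n)|+|1-\zeta_{Q,i}e(th_i/n)|}{\sqrt2}.$$
Each factor is at most $2$. Its mean is $2\theta$, because $\mathbb E|1+\zeta|=4/\pi$. Hence $0\le Z_Q\le4^s$ and $\mathbb E\sum_QZ_Q\le\theta^s\|q_k\|_1\le\theta^sn$.

There are at most $2^{-s}n$ cubes, so Hoeffding's inequality gives
$$\mathbb P\Big(\sum_QZ_Q>(\theta^s+2^{-s})n\Big)\le\exp(-2n/32^s)<n^{-2}.$$
The last step uses $2^s\le(\log n)/12$ and $(\log n)^6\le720n$. There are fewer than $n^2$ pairs $(k,t)$. We can therefore fix the $\zeta_{Q,i}$ so that none of these events occurs.

It remains to bound the other terms. The vectors $WE_tp_k$ and $E_tq_k\mathbf 1_{I_0}$ each have at most $2^{-s}n$ nonzero entries and Euclidean norm at most $\sqrt n$. Each thus has $\ell_1$ norm at most $2^{-s/2}n$. Also, $\|WE_t\varepsilon_k\|_1\le\sqrt{|I|}\,\|\varepsilon_k\|\le2^{-s}n$.

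Altogether, $\|WE_t(\hat w_k|_I)\|_1\le5\theta^sn$. By (18), $\|VS^tw_k\|_1\le10\theta^sn+\sqrt{2n}\le11\theta^sn$. ∎

## Appendix B. Proof of Lemma 4

We use Talagrand's inequality [17] in the following form. Let $\gamma$ be a standard Gaussian measure in finite dimension and let $\nu=f\gamma$ be a probability. The triangular (Knothe–Rosenblatt) map $\mathsf T$ that sends $\nu$ to $\gamma$ satisfies
$$\int\|x-\mathsf Tx\|^2d\nu\le2\int\log f\,d\nu.$$
This map is built from conditional distribution functions, so it depends measurably on any parameters of $f$.

**Step 1: random vectors.** Let $\Xi=\{0,\dots,\lfloor N/2\rfloor\}$ and $H=|\Xi|\le N$. For $\xi\in\Xi$, let
$$g_\xi=(g_{\xi,k})_{k\in\mathbb Z_K}\in(\mathbb C^d)^K\cong\mathbb R^{2Kd}$$
be independent with standard Gaussian law $\gamma$. For $a\in\mathbb C^\Xi$, put
$$Y[a,g](k,t)=d^{-1/2}\operatorname{Re}\sum_\xi a_\xi\,g_{\xi,k}\,e(\xi t/N).$$
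For every array $g$, Parseval's identity gives
$$\frac1{KN}\sum_{k,t}\|Y[a,g](k,t)\|^2\le\frac1{Kd}\sum_\xi|a_\xi|^2\|g_\xi\|^2.\tag{19}$$

Let $c_\xi=N^{-1/2}$ for $\xi\in\{0,N/2\}$ and $c_\xi=(2/N)^{1/2}$ otherwise. Define $w_k(t)=Y[c,g](k,t)$. Then
$$\sum_su(s)w_k(s+t)=Y[a,g](k,t),\qquad a_\xi=c_\xi\sum_su(s)e(\xi s/N),\qquad\|a\|=\|u\|.$$
Let $(k,t)$ be uniform and independent of $g$. It suffices to prove
$$\big\|\,\|Y[a,g](k,t)\|-1\,\big\|_{L^2}\le8.9/\sqrt d\tag{20}$$
for every measurable choice of a unit vector $a=a(g)$. Indeed, taking near-maximizers then shows that the expected supremum of the left side of (11), over unit $u$, is less than $81/d$.

**Step 2: rounding.** Round the real and imaginary parts of $a$ toward zero to multiples of $1/N$, and call the result $b$. Then $|a_\xi-b_\xi|^2\le2/N^2$. Using (19),
$$\|Y[a-b,g]\|_{L^2}^2\le4/N,\qquad0\le v_*:=1-\|b\|^2\le\sqrt{8/N}.\tag{21}$$

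List $\Xi$ as $\xi_1,\dots,\xi_H$ so that $v_i=|b_{\xi_i}|^2$ is nonincreasing, breaking ties by index. Put $\alpha_i=(\xi_i,b_{\xi_i})$ and $h_i=g_{\xi_i}$. Each $\alpha_i$ lies in a fixed set $\mathcal A$ with $H|\mathcal A|\le N^2(2N+1)^2\le N^7$. Let
$$\mathcal F_i=\sigma(\alpha_1,h_1,\dots,\alpha_{i-1},h_{i-1},\alpha_i).$$

**Step 3: the information carried by $b$.** Fix values $\beta_1,\dots,\beta_i\in\mathcal A$ with distinct frequencies $\xi(\beta_l)$. For every Borel set $E$,
$$\mathbb P\big((\alpha_l)_{l\le i}=(\beta_l)_{l\le i},\ (h_l)_{l\le i}\in E\big)\le\mathbb P\big((g_{\xi(\beta_l)})_{l\le i}\in E\big)=\gamma^{\otimes i}(E).$$
Values with repeated frequencies never occur. So $(\alpha_l,h_l)_{l\le i}$ has a density at most $1$ with respect to the product of counting and Gaussian measures. Let $\rho_i\le1$ be this density evaluated at the realization, and put $\rho_0=1$.

Let $p_i$ be the conditional probability of the realized $\alpha_i$ given $(\alpha_l,h_l)_{l<i}$. Let $f_i$ be the conditional density of $h_i$ given $\mathcal F_i$, with respect to $\gamma$. Then
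$$\log f_i(h_i)=\log\rho_i-\log\rho_{i-1}+\log(1/p_i).$$
All these terms are integrable, since $\mathcal A$ is finite and $x\log(1/x)$ is bounded on $[0,1]$.

Summation by parts, with $v_{H+1}=0$, gives the pathwise bound
$$\sum_iv_i(\log\rho_i-\log\rho_{i-1})=\sum_i(v_i-v_{i+1})\log\rho_i\le0.$$
Since $\sum_iv_i\le1$, we also have $\sum_iv_i\log(1/p_i)\le\log\sum_i1/p_i$. Finally, $\mathbb E(1/p_i)\le|\mathcal A|$. By Jensen's inequality,
$$\mathbb E\sum_iv_i\log f_i(h_i)\le\log(H|\mathcal A|)\le7\log N.\tag{22}$$

**Step 4: coupling.** Let $h_i'$ be the image of $h_i$ under the triangular map from $f_i\gamma$ to $\gamma$. Given $\mathcal F_i$, it has law $\gamma$, and it is determined by $\mathcal F_i$ and $h_i$. Define $g'$ by $g'_{\xi_i}=h_i'$. The weight $v_i$ is $\mathcal F_i$-measurable. So (19), Talagrand's inequality and (22) give
$$\|Y[b,g]-Y[b,g']\|_{L^2}^2\le\frac1{Kd}\,\mathbb E\sum_iv_i\|h_i-h_i'\|^2\le\frac{14\log N}{Kd}\le\frac{14}d.\tag{23}$$

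**Step 5: the coupled sum is Gaussian.** Fix $(k,t)$. The vector $Y[b,g'](k,t)$ is a sum of increments $z_1,\dots,z_H$, one for each $\xi_i$. Given $\mathcal F_i$, the increment $z_i$ has law $\mathcal N(0,v_iI_d/d)$, and the earlier increments are $\mathcal F_i$-measurable. For each $y\in\mathbb R^d$,
$$\exp\Big(\mathrm i\Big\langle y,\sum_{l\le i}z_l\Big\rangle+\frac{\|y\|^2}{2d}\sum_{l\le i}v_l\Big)$$
is therefore a bounded martingale in the index $i$, with mean one.

Append a last increment $\sqrt{v_*/d}\,G'$, where $G'$ is an independent standard Gaussian vector. The weights now sum to exactly $1$. So the total sum $Z$ has characteristic function $e^{-\|y\|^2/(2d)}$, that is, $Z\sim\mathcal N(0,I_d/d)$. Hence
$$\mathbb E(\|Z\|-1)^2\le\mathbb E(\|Z\|^2-1)^2=2/d.$$

Combining this with (21), (23) and $N\ge d^2$, the left side of (20) is at most
$$\frac2{\sqrt N}+\sqrt{\frac{14}d}+\Big(\frac8N\Big)^{1/4}+\sqrt{\frac2d}\le\frac{2+\sqrt{14}+8^{1/4}+\sqrt2}{\sqrt d}<\frac{8.9}{\sqrt d}.$$
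This proves (20). ∎

## Appendix C. Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Put $L=\ell KN$. From (13),
$$T^\tau\Lambda_{0,0,0}=\Lambda_{\tau\bmod\ell,\ \lfloor\tau/\ell\rfloor,\ \tau}\;T^{d\lfloor\tau/\ell\rfloor}.$$
By the Chinese remainder theorem, the phase on the right takes every value exactly once as $\tau$ runs through $0,\dots,L-1$. Let $\nu$ be the law of $\Lambda_{0,0,0}\mathbf Y$. Since $\mathbf Y$ is stationary, the law of $\Lambda\mathbf Y$ is $\frac1L\sum_{\tau<L}T^\tau\nu$.

The same identity gives $T^L\Lambda_{0,0,0}=\Lambda_{0,0,0}T^{dKN}$. So $\nu$ is $T^L$-invariant, and $\Lambda\mathbf Y$ is stationary.

Under the additional hypothesis, $\nu$ is ergodic for $T^{mL}$. Since $m$ is coprime to $L$, the law of $\Lambda\mathbf Y$ also equals $\frac1L\sum_{\tau<L}T^{m\tau}\nu$. On a $T^m$-invariant event this agrees with $\nu$, so it equals $0$ or $1$. ∎

*Proof of Lemma 6.* The outputs in (13) with $0\le s<n$ depend only on $Y^{n'}$. Write them as $A_{a,k,t}Y^{n'}$. Let $\mathcal U$ be the given union of subspaces, and let $\tilde Y$ be a point of $\mathcal U$ nearest to $Y^{n'}$.

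Round $a$ down to a multiple $a'$ of $\lceil\ell/q\rceil$. There are at most $q$ values of $a'$. So $A_{a',k,t}\tilde Y$ lies in a fixed union of at most $qKNM$ subspaces of dimension at most $h$. We bound its distance from $A_{a,k,t}Y^{n'}$ in two steps.

Each input block affects at most $\min(n,\ell)$ of the outputs. Averaging over $(k,t)$ and using (12),
$$\mathbb E\|A_{a',k,t}(Y^{n'}-\tilde Y)\|^2\le4\min(n,\ell)\,\epsilon^2n'\le12d\,\epsilon^2n.$$

Replacing $a$ by $a'$ changes output $s$ only if $(s+a)\bmod\ell<\lceil\ell/q\rceil-1$. This event has probability at most $1/q$. Given $a$, each of the two versions of that output has second moment at most $4\cdot4d$, again by (12). Hence
$$\mathbb E\|(A_{a,k,t}-A_{a',k,t})Y^{n'}\|^2\le64dn/q.$$
Minkowski's inequality completes the proof. ∎

## Appendix D. Proof of Proposition 1

The coding commutes with $T$. So $\mathbf Y$ is AMS and ergodic, and its stationary mean is the image of $\bar\mu$.

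Given $\epsilon>0$, choose a bounded $L$-Lipschitz function $\psi'$ of the first $m$ coordinates, for some $L$ and $m$, with $\|\psi-\psi'\|_{L^2(\bar\mu)}\le\epsilon$. Define $\Psi:\mathbb R^n\to\mathbb R^n$ by $\Psi(x)_i=\psi'(x_i,\dots,x_{i+m-1})$ for $i\le n-m+1$, and $\Psi(x)_i=0$ otherwise. This map is $L\sqrt m$-Lipschitz. Applying it to codebooks for $\mathbf X$ gives
$$\sqrt{P_YD_n^Y(M)}\le\epsilon+\sqrt{mP_Y/n}+L\sqrt{mP_XD_n^X(M)}.$$
Take $M=\kappa\phi(n)$, pass to the lower limit in $n$, and let $\epsilon\to0$. ∎

## References

[1] A. Amini, M. Unser, F. Marvasti, Compressibility of deterministic and random infinite sequences, *IEEE Trans. Signal Process.* 59 (2011).

[2] R. Gribonval, V. Cevher, M. E. Davies, Compressible distributions for high-dimensional statistics, *IEEE Trans. Inform. Theory* 58 (2012).

[3] J. F. Silva, M. S. Derpich, On the characterization of $\ell_p$-compressible ergodic sequences, *IEEE Trans. Signal Process.* 63 (2015).

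[4] J. F. Silva, Compressibility analysis of asymptotically mean stationary processes, arXiv:2107.03975 (2021).

[5] A. Cohen, J.-P. d'Ales, Nonlinear approximation of random functions, *SIAM J. Appl. Math.* 57 (1997).

[6] J. Fageot, M. Unser, J. P. Ward, The $n$-term approximation of periodic generalized Lévy processes, *J. Theoret. Probab.* 33 (2020).

[7] B. Bénichou, N. Saito, Sparsity vs. statistical independence in adaptive signal representations: a case study of the spike process, arXiv:math/0104083 (2001).

[8] D. L. Donoho, Unconditional bases and bit-level compression, *Appl. Comput. Harmon. Anal.* 3 (1996).

[9] A. B. Wagner, J. Ballé, Neural networks optimally compress the sawbridge, *Data Compression Conference* (2021).

[10] A. Katok, J.-P. Thouvenot, Slow entropy type invariants and smooth realization of commuting measure-preserving transformations, *Ann. Inst. H. Poincaré Probab. Statist.* 33 (1997).

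[11] S. Ferenczi, Measure-theoretic complexity of ergodic systems, *Israel J. Math.* 100 (1997).

[12] E. Szemerédi, On sets of integers containing no four elements in arithmetic progression, *Acta Math. Acad. Sci. Hungar.* 20 (1969).

[13] O. Guédon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann, Majorizing measures and proportional subsets of bounded orthonormal systems, arXiv:0801.3556 (2008).

[14] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).

[15] F. Krahmer, S. Mendelson, H. Rauhut, Suprema of chaos processes and the restricted isometry property, *Comm. Pure Appl. Math.* 67 (2014).

[16] P. Indyk, S. Szarek, Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction, *APPROX–RANDOM* (2010).

[17] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996).

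[18] D. Russo, J. Zou, Controlling bias in adaptive data analysis using information theory, *AISTATS* (2016).

[19] A. R. Asadi, E. Abbe, S. Verdú, Chaining mutual information and tightening generalization bounds, *NeurIPS* (2018).

[20] R. M. Gray, J. C. Kieffer, Asymptotically mean stationary measures, *Ann. Probab.* 8 (1980).

[21] N. Pytheas Fogg, *Substitutions in Dynamics, Arithmetics and Combinatorics*, Lecture Notes in Math. 1794, Springer (2002).

[22] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley (1968).
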